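# CONVERGENCE OF WAVE-NET LEARNING: A PROOF BY ROUNDING

Claude

*Autonomous unpublished manuscript*

The Wave-Net of Koulouris, Bakshi, and Stephanopoulos learns a function by minimizing its largest error on the data, and it enlarges its function space whenever that error exceeds a threshold. Their main result is that the enlargements stop at the first adequate space and that the models eventually meet the threshold on unseen data. This note derives both statements from one elementary fact: after finitely many observations, every further observation is an earlier one plus a small linear combination of earlier ones. The fact is proved by choosing a basis among the observations and rounding coordinates. The argument needs no bound on the weights, no comparison of norms, and no continuity of the basis functions. It also closes a gap in the original proof. Three examples mark the limits of the result.

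## I. Introduction

A model is fitted to finitely many observations but is judged on those still to come. Under the $L^\infty$ criterion the difference matters greatly, since one large error between the data points spoils the model. Koulouris *et al.* (1995), hereafter KBS, addressed it in two theorems. The first says that minimizing the empirical $L^\infty$ error over a fixed space eventually gives models of the required accuracy, if the space contains any. The second says that a threshold test finds such a space within a ladder of subspaces.

The underlying question is an old one. In approximation theory it is the *discretization* of a Chebyshev problem (Rivlin and Cheney, 1966; Cheney, 1966) or of the uniform norm (Kashin *et al.*, 2021; Xu and Narayan, 2021). In optimization it is the consistency of the *scenario approach* (Ramponi, 2018; Assif *et al.*, 2019). The common difficulty is that the weights of the model are unbounded, so closeness of two inputs does not by itself make their predictions close.

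Our objective is to prove both theorems without estimating the weights at all. Section II states the problem and reviews the earlier arguments. Section III gives the lemma and the two theorems. Section IV contains the examples and Section V the conclusions. The proofs are in the Appendices and rely on none of the works cited.

## II. Formulation of the Convergence Problem

### A. Mathematical Description

The observations $(\mathbf x_i,y_i)$, $i=1,2,\ldots$, obey

$$y=f(\mathbf x)+d,\qquad |d|<\delta, \tag{1}$$

where $f$ is continuous on a closed cube. The two theorems use only the consequence that the $y_i$ are bounded. Models are taken from

$$G=\Big\{\sum_{k=1}^m c_k\theta_k \;\Big|\; \mathbf c\in R^m\Big\}, \tag{2}$$

where $\theta_1,\ldots,\theta_m$ are fixed bounded functions. They may be discontinuous, as Haar wavelets are, or linearly dependent. These are the finite-dimensional spaces in which the algorithm of KBS operates.

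The *expected risk* and the *empirical risk* at instant $l$ are

$$I(g)=\sup|y-g(\mathbf x)|,\qquad I_l(g)=\max_{i\le l}|y_i-g(\mathbf x_i)|, \tag{3}$$

where the supremum runs over the possible observations. The starting point of KBS (their Section III.A.4) is that $I_l(g)\to I(g)$ for each model $g$, that is,

$$I(g)=\sup_{i\ge1}|y_i-g(\mathbf x_i)|. \tag{4}$$

We prove the theorems for **every** data sequence that satisfies Eq. (4), whether random or not.

For independent draws from any distribution, Appendix 4 proves that Eq. (4) holds with probability one, for all models at once. The theorems then hold almost surely. In that setting the supremum in Eq. (3) is the essential supremum, the only reading under which $I_l(g)\to I(g)$.

### B. Earlier Solutions

*1. Uniform Convergence*

KBS infer from the monotonicity of $I_l$ that $\sup_{g\in G}[I(g)-I_l(g)]\to0$. This inference fails, and the supremum can be infinite at every instant (Example 1). The natural repair first confines the minimizers to a compact set of weights and then applies Dini's theorem on that set.

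The classical discretization proof (Cheney, 1966, Chap. 3) also has two stages. It bounds the discrete minimizers through a comparison of norms, and then it uses moduli of continuity. The consistency theorem of Ramponi (2018) takes the needed control of the weights as a coercivity hypothesis.

*2. Discretization of the Norm*

Inequalities that bound a uniform norm by $1+\eta$ times a maximum over finitely many points are classical (Cheney, 1966), and our lemma is of this type. The shortest earlier proofs we know, and the closest to ours, are in Section 2 of Kashin *et al.* (2021). One covers the unit ball of the function space by small balls. The other introduces an $L^2$-orthonormal basis, covers the domain using uniform continuity, and bounds the weights by the $L^2$ norm and hence by the uniform norm. Xu and Narayan (2021) use coverings to treat random points and smooth functions.

*3. Borrowed and New Elements*

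Three of our devices come from elsewhere:

(a) Keeping one point from each cell of a grid is a basic construction for geometric coresets (Agarwal *et al.*, 2005).

(b) Appending the output to the vector of regressors is standard in regression (e.g., Tukan *et al.*, 2022).

(c) Expressing a set of vectors through a basis chosen from the set is the idea of a barycentric spanner (Awerbuch and Kleinberg, 2004). We need no special choice of basis.

The simplification comes from combining them so that *the edges of the grid are small multiples of observations*. The rounding error is then controlled by the empirical risk itself. The step that bounds the weights by a norm of the function is no longer needed.

## III. Solution to the Convergence Problem

### A. Convergence of the Model and of the Structure

*1. Do Finitely Many Observations Control All the Others?*

They do, provided that the loss is measured by a factor rather than a difference.

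**Lemma.** *For every $\eta>0$ there is an $N$ such that*

$$\sup_{i\ge1}|y_i-g(\mathbf x_i)|\le(1+\eta)\,I_l(g)\qquad\text{for all } g\in G \text{ and } l\ge N. \tag{5}$$

Appendix 1 contains the proof, which applies to any data with bounded outputs. Under Eq. (4), the left side of Eq. (5) is $I(g)$. One chain of inequalities then gives the first theorem.

**Theorem 1.** *Suppose that $G_\varepsilon=\{g\in G\mid I(g)<\varepsilon\}$ is nonempty. From some instant on, every minimizer of $I_l$ over $G$ belongs to $G_\varepsilon$.*

See Appendix 2. The minimizers need not be unique, and they may be selected in any way.

*2. Does the Structural Adaptation Stop?*

Let $S_0\subset S_1\subset\cdots$ be spaces of the form (2), and fix a threshold $\varepsilon>0$. The procedure analyzed in Appendix 3 of KBS is the following.

**Algorithm**

*Step 1.* Start with $j=0$.

*Step 2.* At each instant $l$, increase $j$ by one for as long as $\min_{S_j}I_l>\varepsilon$.

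*Step 3.* Output any minimizer $\hat g_l$ of $I_l$ over $S_j$, and return to Step 2 with the next observation.

Each minimum is attained, being the value of a feasible linear program that is bounded below. Write $e_j=\inf_{S_j}I$.

**Assumption.** Some $S_j$ contains a model with $I(g)<\varepsilon$.

This is Assumption 2 of KBS. Their Assumption 1, that each space strictly improves on its predecessors, is not needed. Define

$$j^*=\min\{j\mid e_j<\varepsilon\},\qquad J=\min\{j\mid e_j\le\varepsilon\}.$$

The $e_j$ are nonincreasing, so $J=j^*$ except in the case of an exact tie, $e_{j^*-1}=\varepsilon$.

**Theorem 2.** *The algorithm reaches $S_J$ after finitely many observations and never changes its space again. Moreover, $I(\hat g_l)\to e_J$. In the absence of a tie, therefore, the final space is $S_{j^*}$ and $I(\hat g_l)<\varepsilon$ from some instant on.*

See Appendix 3. KBS do not mention the tie. Their conclusion is false in that case (Example 2), and Theorem 2 gives the correct one.

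### B. Consequences for the Learning Algorithm

*1. Variations*

The basis functions may be inserted one at a time, after each failed test, provided that each scale is completed before the next is begun. The two steps of Appendix 3 then show that the working space stays inside $S_J$ and, if $J>0$, eventually leaves $S_{J-1}$. Its dimension is bounded, so the insertions stop. Since $I_l(\hat g_l)\le\varepsilon$, the lemma for $S_J$ gives $\limsup I(\hat g_l)\le\varepsilon$.

Theorem 1 also extends to any nonlinear family that satisfies Eq. (4) and lies, for every $\eta>0$, within uniform distance $\eta$ of some space (2). Every compact family of bounded functions, in the uniform norm, has the latter property. Applying the lemma to the approximating space gives, for large $l$ and all $g$ in the family,

$$I(g)\le(1+\eta)\,[I_l(g)+\eta]+\eta.$$

Appendix 2 then applies with $\eta$ small enough. Some restriction on a nonlinear family is necessary (Example 1).

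*2. Error Bound*

Suppose, as KBS do, that the noise is independent of $\mathbf x$ and that its support reaches both $-\delta$ and $\delta$. Then $I(g)=\|f-g\|_\infty+\delta$, the norm being taken over the possible inputs. Indeed, the triangle inequality gives the upper bound, and noise near $\pm\delta$ with the sign of $f-g$ approaches it. The conclusion $I(\hat g_l)<\varepsilon$ thus means that the generalization error is less than $\varepsilon-\delta$.

## IV. Examples

In all three examples the data are noise-free and the inputs are dense in $[0,1]$.

### A. Example 1

Let $f=0$ and $G=\{cx\mid c\in R\}$, with all $x_i<1$. For $g=cx$,

$$I(g)-I_l(g)=|c|\,\big(1-\max_{i\le l}x_i\big).$$

This is unbounded on $G$ for every $l$, so the uniform convergence used by KBS fails. The ratio $I(g)/I_l(g)$, which is what Eq. (5) controls, tends to one uniformly in $c\ne0$.

Now keep $f=0$, but let the model be a single hat function with free height, position, and width. A hat of any height placed between the data points has zero empirical risk. Theorem 1 is therefore false for basis functions with unrestricted internal parameters.

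### B. Example 2

Let $f(x)=x$, and let $S_j$ be the step functions on $2^j$ equal intervals. Then $e_j=2^{-j-1}$. For $\varepsilon=1/2$, both assumptions of KBS hold and $j^*=1$. The constant $1/2$ nevertheless passes every test, so the algorithm remains in $S_0=S_J$.

### C. Example 3

The wording of Algorithm 1 in KBS also admits a purely local rule: insert only functions whose support contains the newest point, even if a coarser scale is incomplete. Their proof does not treat this rule, and they later present the skipping of unfinished scales as a variation. Under this rule the algorithm can leave $S_{j^*}$, so Theorem 2 cannot be read as covering it.

Let $S_j$ be the continuous piecewise linear functions with knots at the multiples of $2^{-j-1}$, with the hierarchical basis of hats. The space $S_1$ adds to $S_0$ two hats of height one, $T$ on $[0,\frac12]$ and $T'$ on $[\frac12,1]$. Take $f=T+x^2$ and $\varepsilon=\frac14$.

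The second difference of $f$ at $0,\frac14,\frac12$ gives $e_0\ge\frac{15}{32}$. For $j\ge1$ we have $e_j=2^{-2j-5}$, attained by a vertical shift of the interpolant. Hence both assumptions of KBS hold and $j^*=J=1$.

Let the first inputs be $0,\frac14,\frac34,\frac58$. The first three observations can be interpolated in $S_0$. At the fourth, the only eligible hat of $S_1$ is $T'$. Every $g$ in the span of $S_0$ and $T'$ satisfies

$$2g(\tfrac14)-g(0)=2g(\tfrac58)-g(\tfrac34),$$

because both sides equal $g(\frac12)$. For $f$ the two sides differ by $\frac{61}{32}$. Thus $I_4(g)\ge\frac16\cdot\frac{61}{32}>\varepsilon$, and the local rule must insert a function outside $S_1$.

## V. Conclusions

The convergence theory of the Wave-Net rests on three points:

(a) A residual is a linear function of the vector formed by the output and the values of the basis functions.

(b) A bounded sequence of such vectors takes finitely many values after rounding.

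(c) If the rounding is done in a basis of observations, the empirical risk controls the rounding error.

Together they give Eq. (5), from which both theorems follow in a few lines. As in the original work, the instant of convergence depends on the data, and no bound on it is asserted.

## VI. Appendices

### A. Appendix 1

*Proof of the Lemma.* Represent the $i$th observation by the vector

$$\mathbf a_i=\big(y_i,\theta_1(\mathbf x_i),\ldots,\theta_m(\mathbf x_i)\big)\in R^{m+1}.$$

Choose among these vectors a basis $\mathbf a_{i_1},\ldots,\mathbf a_{i_n}$ of their span, so that $n\le m+1$. Write each $\mathbf a_i$ in this basis and round its coordinates down to multiples of $\eta/(m+1)$. The $\mathbf a_i$ are bounded and their coordinates depend on them linearly, so only finitely many rounded vectors occur. Take $N\ge i_1,\ldots,i_n$ so large that all of them have occurred by instant $N$.

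Every $\mathbf a_i$ now has the same rounding as some $\mathbf a_{i'}$ with $i'\le N$. Hence

$$\mathbf a_i=\mathbf a_{i'}+\sum_{s=1}^n t_s\,\mathbf a_{i_s},\qquad \sum_{s=1}^n|t_s|\le\eta. \tag{6}$$

For $g=\sum c_k\theta_k$, take the scalar product of Eq. (6) with $(1,-c_1,\ldots,-c_m)$. Each vector becomes the residual of $g$ at that observation, and all indices on the right are at most $N$. Therefore, for $l\ge N$,

$$|y_i-g(\mathbf x_i)|\le(1+\eta)\,I_l(g).\qquad\blacksquare$$

### B. Appendix 2

*Proof of Theorem 1.* Choose $g_0\in G_\varepsilon$ and $\eta>0$ with $(1+\eta)I(g_0)<\varepsilon$, and take $N$ from the lemma. By Eqs. (4) and (5), for $l\ge N$ every minimizer $\hat g$ of $I_l$ satisfies

$$I(\hat g)\le(1+\eta)I_l(\hat g)\le(1+\eta)I_l(g_0)\le(1+\eta)I(g_0)<\varepsilon.\qquad\blacksquare$$

### C. Appendix 3

*Proof of Theorem 2.*

(a) At every instant, $\min_{S_J}I_l\le e_J\le\varepsilon$. The algorithm therefore never goes beyond $S_J$.

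(b) If $J=0$, the algorithm starts in $S_J$. Otherwise choose $\eta>0$ with $(1+\eta)\varepsilon<e_{J-1}$, and take $N$ from the lemma for $S_{J-1}$. Every $g\in S_{J-1}$ has

$$I_N(g)\ge \frac{e_{J-1}}{1+\eta}>\varepsilon.$$

All spaces below $S_J$ thus fail the test at instant $N$, and from then on the algorithm is in $S_J$.

Finally, Theorem 1 applied to $S_J$, with each threshold larger than $e_J$, gives $I(\hat g_l)\to e_J$. $\blacksquare$

### D. Appendix 4

*Proof of Eq. (4) for random data.* Let the observations be independent with a common distribution, let the basis functions be measurable, and let $I(g)$ be the essential supremum of $|y-g(\mathbf x)|$.

Fix $g$. Almost surely no observed error exceeds $I(g)$. For each rational $t<I(g)$, an error exceeds $t$ with some probability $p>0$, so the probability that none of the first $l$ does is $(1-p)^l\to0$. Thus Eq. (4) holds almost surely for this $g$.

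By countability, it holds almost surely for all models with rational weights, in $G$ or in any $S_j$, at once. These models are uniformly dense in their spaces. Each side of Eq. (4) changes by at most $\sup|g-h|$ when $g$ is replaced by $h$, so the equality extends to all models. $\blacksquare$
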